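# The largest gain from adaptive portfolio trading for a risk-averse trader under Gaussian price dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much a risk-averse trader can gain by reacting to prices instead of fixing a schedule in advance. We first consider discrete-time models with Gaussian martingale price noise, an arbitrary convex mean cost, and any number of assets and periods. For every mixture of mean and expected shortfall, we determine exactly the largest fraction of the risk premium that adaptivity can remove. For expected shortfall at the 95% level it is 18.9%, to one decimal place. For every law-invariant coherent risk measure that is finite and positive on a standard normal variable, we determine the smallest fraction that can remain, up to universal constants. For expected shortfall with a small tail probability $q$, the largest relative saving is of order $(\log(1/q))^{-1/2}$ for convex costs and of order $(\log(1/q))^{-2/3}$ for purely linear impact. For Gaussian autoregressive prices with strictly convex quadratic impact cost, the lower bounds on the risk premium persist up to an explicit correction involving the risk-neutral value of price forecasts. That value also bounds what adaptivity adds to the margin of second-order stochastic dominance over the naive strategy.

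*Keywords:* optimal trading; adaptive strategy; expected shortfall; coherent risk measure; stochastic dominance; autoregressive behavior

## 1. Introduction and motivation

A large order is split over time to reduce its price impact, and the unfinished part is exposed to price risk. If the schedule is fixed in advance and price noise is Gaussian, the execution cost is normally distributed. Balancing impact against risk is then a small convex program (Almgren and Chriss, 2000). If the trader may react to prices, the problem becomes one of stochastic control. With many assets and sign constraints, it is difficult even for a risk-neutral trader (Bertsimas and Lo, 1998; Bertsimas et al., 1999).

Singh and Dharmaraja (2017) work with schedules for this reason. They propose a second-order autoregressive (AR(2)) price model, require second-order stochastic dominance (SSD) over the naive equal split, and solve a static program again in each period. Their approach leaves open how far a static optimum can be from the adaptive one. A trader has two reasons to adapt: prices may be predictable, and reacting to gains and losses reshapes the cost distribution. The first reason has an explicit value when sign constraints are absent. This paper measures the second.

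Earlier answers concern particular preferences or particular models. Schied et al. (2010) proved that adaptivity is worthless under exponential utility when prices have independent increments. Lorenz and Almgren (2011) computed substantial gains under the mean–variance criterion. Brigo and Piat (2016) and Bellani et al. (2018) compared static and adaptive solutions in models where both are explicit. The closest work is that of Min et al. (2022), who solved the expected shortfall problem for one asset with linear temporary impact, in continuous time and without a deadline. They found gains of 5–15% at moderate risk aversion, and a ratio of static to adaptive cost that diverges near risk neutrality. We know of no earlier bound for expected shortfall that holds across impact models, portfolios and constraints.

We give such a bound and show that it cannot be improved. By the *risk premium* we mean the optimal risk-adjusted cost less the least mean cost of a schedule. For Gaussian martingale noise and convex mean cost, the results are as follows.

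1. For mixtures of mean and expected shortfall, the worst ratio of the adaptive premium to the static premium is given exactly by one scalar equation (Theorem 2).
2. For a general law-invariant coherent risk measure, this ratio is determined, up to universal constants, by the risk of a clipped normal variable. A stop-loss and take-profit rule attains it up to a constant (Theorem 3).
3. For purely linear impact, the largest saving in expected shortfall vanishes in the far tail at a faster rate, whose order we determine (Theorem 4).

The lower bounds in Theorems 2 and 3 follow from one inequality, Theorem 1. It also covers autoregressive prices when the impact cost is a strictly convex quadratic, and it yields a result on the SSD-constraint (Theorem 5).

The method is to reweight scenarios by a function of a single Gaussian factor and to integrate by parts, as in Stein (1981). An exponential weight corresponds to the change of measure of Schied et al. (2010). Expected shortfall allows only bounded weights, and the best such weight gives the exact answer. The matching strategy is built from the drift of a conditioned Brownian motion, which is a Föllmer drift (see Lehec, 2013). Our treatment of forecasts uses a linear martingale penalty, as in information relaxation (Brown et al., 2010).

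Section 2 states the problem and Section 3 proves the basic inequality. Section 4 applies it to risk measures and to the SSD-constraint. Section 5 gives numerical values and Section 6 concludes. The longer proofs are in the appendices.

## 2. Optimal portfolio trading problem

A trader must trade $\bar S_n$ shares of asset $n$ by period $T_n\le T$, for $n=1,\dots,N$. Let $S_t\in\mathbb R^N$ be the trade in period $t$, and let $S=(S_1,\dots,S_T)$. The completion constraints

$$\sum_{t\le T_n}S_{nt}=\bar S_n,\qquad S_{nt}=0\quad(t>T_n)\tag{1}$$

define an affine space $\mathcal L$. The feasible set $\mathcal S$ is any nonempty compact convex subset of $\mathcal L$. The main example is given by the sign constraints

$$\bar S_nS_{nt}\ge0\quad\text{for all }n,t,\qquad\text{where }\bar S_n\neq0.\tag{2}$$

Let $\xi=(\xi_1,\dots,\xi_T)$ consist of independent standard normal vectors. A *strategy* is an $\mathcal S$-valued random vector in which $S_t$ is a function of $\xi_1,\dots,\xi_{t-1}$. A *schedule* is a deterministic strategy. The execution cost is

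$$\mathrm{Cost}(S)=F(S)+S'H\xi=F(S)+\sum_{t=1}^TS'H_t\xi_t,\tag{3}$$

where $F$ is continuous and convex on $\mathcal S$ and $H=(H_1,\dots,H_T)$ is a deterministic matrix. The cost of a schedule has mean $F(S)$ and standard deviation $|H'S|$.

Throughout, $Z$ is standard normal with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. Let $\mathrm{VaR}_u(X)$ be the $(1-u)$-quantile of $X$. We consider criteria

$$\rho(X)=\sup_{\psi\in\Psi}\rho_\psi(X),\qquad \rho_\psi(X)=\int_0^1\mathrm{VaR}_u(X)\,\psi'(u)\,du,\qquad 0<\kappa:=\rho(Z)<\infty.\tag{4}$$

Here $\Psi$ is a family of continuous, concave, nondecreasing functions on $[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$. This is the representation of law-invariant coherent risk measures due to Kusuoka (2001). Each such $\rho$ is subadditive and respects SSD.

The choice $\psi(u)=\min(u/q,1)$ gives the expected shortfall $\mathrm{ES}_q$, which is the mean of the worst fraction $q$ of outcomes. If $\bar\Phi(z_q)=q$, then

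$$\kappa_q:=\mathrm{ES}_q(Z)=\varphi(z_q)/q,\qquad 0<\kappa_q-z_q<1/\kappa_q.\tag{5}$$

The last inequality holds because $\mathrm{Var}(Z\mid Z>z_q)=1-\kappa_q(\kappa_q-z_q)$.

We compare the static and adaptive problems

$$\text{(P1)}\quad J_{\rm st}=\min_{S\in\mathcal S}\{F(S)+\kappa|H'S|\},\qquad\qquad\text{(P2)}\quad J_{\rm ad}=\inf_{\text{strategies }S}\rho(\mathrm{Cost}(S)).$$

Put $F_0=\min_{\mathcal S}F$. The static risk premium is $\Lambda=J_{\rm st}-F_0$.

## 3. The price models and cost of execution

Let $\mathcal L_0$ be the linear space parallel to $\mathcal L$, and put

$$\mathcal L_t=\{y\in\mathcal L_0:\ y_1=\dots=y_t=0\}.$$

These are the revisions of a plan that remain possible once $\xi_t$ has been seen. We treat two classes of models.

**Martingale models.** Here $H_t'y=0$ for all $t$ and all $y\in\mathcal L_t$. This holds when the price noise is a random walk, with any deterministic time-dependent covariance. The convex function $F$ may include spreads, drifts, and nonlinear or transient cross-impact.

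**Quadratic models.** Here $H$ is arbitrary and $F(S)=w'S+S'QS$, where $Q$ is symmetric and positive definite on $\mathcal L_0$. We give $\mathcal L_0$ the norm $\|y\|^2=y'Qy$.

**Remark 1.** The AR(2) model of Singh and Dharmaraja (2017) is

$$P_t=UP_{t-1}+VP_{t-2}+AS_t+BX_t+\epsilon_t,\qquad X_t=CX_{t-1}+\eta_t.$$

Suppose that the pairs $(\epsilon_t,\eta_{t+1})$ are independent and centered Gaussian, and standardize them to obtain $\xi_t$. Prices are affine in $(S,\xi)$, so $\sum_tP_t'S_t$ has the form (3) with $F$ quadratic. This is a quadratic model whenever $Q$ is positive definite on $\mathcal L_0$. The same applies to higher-order and cointegrated autoregressions.

In a quadratic model, let $\pi_t$ be the orthogonal projection of $\mathcal L_0$ onto $\mathcal L_t$. Define a linear map $R$ on $\mathcal L_0$ and a number $G$ by

$$(Ry)_t=H_t'\pi_ty,\qquad G=\tfrac14\operatorname{tr}(R^*R).\tag{6}$$

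In a martingale model we set $R=0$, $G=0$ and $\|\cdot\|=0$.

**Lemma 1.** *Let $S$ be a strategy and $\tilde S$ a schedule. Then the $t$th block of $H'S-R(S-\tilde S)$ is a bounded function of $\xi_1,\dots,\xi_{t-1}$.*

*Proof.* Put $y=S-\tilde S$. The linear map $y\mapsto H_t'y-(Ry)_t$ vanishes on $\mathcal L_t$. It therefore depends only on $y_1,\dots,y_t$. ∎

**Remark 2.** The number $G$ is the risk-neutral value of forecasts when only (1) is imposed. Indeed, let $S^0$ minimize $F$ on $\mathcal L$. The argument of Lemma 1 gives

$$E\,\mathrm{Cost}(S^0+y)=F(S^0)+E\big[\|y\|^2+(Ry)'\xi\big].$$

The minimum is $F(S^0)-G$, and it is attained by the nonanticipative revision $y=-R^*\xi/2$. In particular, $G$ does not depend on the order sizes.

We call a positive, locally absolutely continuous function $g$ *admissible* if

$$Eg(Z)=1,\qquad 0\le g'\le\kappa g.$$

For such a function, put

$$\mu(g)=\frac{Eg'(Z)}{\kappa}\in[0,1],\qquad I(g)=E\Big[g(Z)\Big(Z-\frac{g'(Z)}{g(Z)}\Big)^2\Big].$$

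Thus $I(g)$ is the Fisher information of the density $g\varphi$.

**Theorem 1.** *Fix $\kappa>0$ and a martingale or quadratic model. There is a standard normal variable $Z$ with the following property. If $g$ is admissible, $\mu=\mu(g)$ and $I\ge\max\{1,I(g)\}$, then every strategy satisfies*

$$E[g(Z)\mathrm{Cost}(S)]-F_0\ \ge\ \mu\Lambda-IG-2\sqrt{\mu(1-\mu)IG\Lambda}.\tag{7}$$

*In a martingale model the right side is $\mu\Lambda$.*

*Proof.* The function $F(S)+S'Hh$ has a saddle point $(S^*,h)$ on $\mathcal S\times\{|h|\le\kappa\}$. Its value is $J_{\rm st}$, and $S^{*\prime}Hh=\kappa|H'S^*|$. We may assume $|h|=\kappa$, after appending to $\xi_T$ an independent coordinate that does not affect prices. Put $e=h/\kappa$ and $Z=e'\xi$.

Let $S^0$ minimize $F$ on $\mathcal S$. The optimality conditions give, for all $S\in\mathcal S$,

$$F(S)+S'Hh\ge J_{\rm st}+\|S-S^*\|^2,\qquad F(S)\ge F_0+\|S-S^0\|^2.\tag{8}$$

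In particular, $\|S^*-S^0\|^2\le F(S^*)-F_0\le\Lambda$.

Write $E_gX=E[g(Z)X]$, and set

$$\omega=\frac{g'(Z)}{\kappa g(Z)}\in[0,1],\qquad\hat\xi=\xi-\omega h,\qquad S^a=aS^*+(1-a)S^0.$$

Then $E_g\omega=\mu$. We combine the inequalities (8) with weights $\omega$ and $1-\omega$. Since $\|\cdot\|^2$ is convex, this gives

$$\mathrm{Cost}(S)-F_0\ge\omega\Lambda+\|S-S^\omega\|^2+S'H\hat\xi.\tag{9}$$

Let $v$ be a bounded function of $\xi_1,\dots,\xi_{t-1}$. Integration by parts in $\xi_t$ gives

$$E[g(Z)v'\xi_t]=E[g'(Z)v'e_t],\quad\text{that is,}\quad E_g[v'\hat\xi_t]=0.\tag{10}$$

By Lemma 1, it follows that

$$E_g[S'H\hat\xi]=E_g\big[(R(S-S^\mu))'\hat\xi\big].$$

In a martingale model this is zero, and (9) finishes the proof.

In a quadratic model, note that under $E_g$ the component of $\xi$ orthogonal to $e$ is still standard normal and independent of $Z$. The second moment matrix of $\hat\xi$ is therefore $\mathrm{Id}+(I(g)-1)ee'$. Hence $E_g\|R^*\hat\xi\|^2\le4IG$.

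Let $x=(E_g\|S-S^\omega\|^2)^{1/2}$. The variance of $\omega$ under $E_g$ is at most $\mu(1-\mu)$, so

$$\big(E_g\|S-S^\mu\|^2\big)^{1/2}\le x+\sqrt{\mu(1-\mu)\Lambda}.$$

By (9) and the Cauchy–Schwarz inequality,

$$E_g\mathrm{Cost}(S)-F_0\ge\mu\Lambda+x^2-2\sqrt{IG}\,\Big(x+\sqrt{\mu(1-\mu)\Lambda}\Big).$$

Minimizing over $x$ gives (7). ∎

## 4. Optimal portfolio trading problem for a risk-averse trader

Define

$$r(\rho)=\inf\frac{J_{\rm ad}-F_0}{J_{\rm st}-F_0},$$

where the infimum is over all martingale models with $\Lambda>0$. The numbers of assets and periods are unrestricted. Thus $1-r(\rho)$ is the largest fraction of the risk premium that adaptivity can remove. If $F_0\ge0$, as is usual for implementation shortfall, we also have $J_{\rm ad}\ge r(\rho)J_{\rm st}$.

### 4.1. Mean and expected shortfall

Let $0<\lambda\le1$ and $0<q<1$. The criterion $\rho=(1-\lambda)E+\lambda\,\mathrm{ES}_q$ has $\kappa=\lambda\kappa_q$ and the standard dual representation

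$$\rho(X)=\max\{E[DX]:\ ED=1,\ g_-\le D\le g_+\},\qquad g_-=1-\lambda,\quad g_+=1-\lambda+\lambda/q.\tag{11}$$

Since $g_-<1<g_+$, there is a unique $c>0$ for which

$$g(z)=\min\{g_+,\max\{g_-,ce^{\kappa z}\}\}\tag{12}$$

satisfies $Eg(Z)=1$. Let $(\alpha,\beta)$ be the interval on which $g_-<g<g_+$. When $\lambda=1$ we have $\alpha=-\infty$.

**Theorem 2.** *For $\rho=(1-\lambda)E+\lambda\,\mathrm{ES}_q$,*

$$r(\rho)=\mu(g)=ce^{\kappa^2/2}\big[\Phi(\beta-\kappa)-\Phi(\alpha-\kappa)\big].$$

*The infimum is approached by two-asset martingale models with the constraints (1) and (2). In every quadratic model, $J_{\rm ad}-F_0$ is at least the right side of (7) for this $g$.*

*Proof.* The function (12) is admissible, because $g'=\kappa g$ on $(\alpha,\beta)$ and $g'=0$ outside. This also gives the formula for $\mu(g)$. By (11), $\rho(X)\ge E[g(Z)X]$, so Theorem 1 gives both lower bounds. Appendix A constructs strategies showing that $r(\rho)\le\mu(g)$. ∎

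**Corollary 1.** *Let $\kappa=\kappa_q$. The largest relative saving $\delta_q=1-r(\mathrm{ES}_q)$ in martingale models is*

$$\delta_q=\frac{\bar\Phi(\beta)}q,\qquad\text{where}\qquad\bar\Phi(\beta)+e^{\kappa^2/2-\kappa\beta}\,\Phi(\beta-\kappa)=q.\tag{13}$$

*Moreover:*

1. *If $q\le1/2$, then $\delta_q\le(1+\kappa_q\sqrt{\pi/2})^{-1}\le1/2$.*
2. *As $q\to0$, $\delta_q\sim(\pi\log(1/q))^{-1/2}$.*
3. *As $q\to1$, $r(\mathrm{ES}_q)\sim\sqrt{(\log L)/(2L)}$, where $L=\log(1/(1-q))$.*

*Proof.* See Appendix B.

**Remark 3.** Part 3 gives the fastest rate at which the ratio of static to adaptive premium can diverge near risk neutrality. This is the divergence that Min et al. (2022) found in their model.

### 4.2. General coherent risk measures

Let $Z_b=\max\{-b,\min\{Z,b\}\}$, and define

$$m(b)=\frac{\rho(Z_b)}{\rho(Z)},\qquad r_*(\rho)=\inf_{b\ge\kappa}\big\{m(b)+e^{-b^2/2}\big\}.$$

**Theorem 3.** *For every $\rho$ of the form (4),*

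$$\tfrac16\,r_*(\rho)\le r(\rho)\le10\,r_*(\rho).$$

*In every quadratic model, $J_{\rm ad}-F_0\ge r_*(\rho)\Lambda/12-5G$.*

*Proof.* See Appendix C.

**Remark 4.** The upper bound uses one asset, which is bought in full when the price noise first leaves an interval. Hence, in the worst case over martingale models, this simple rule already achieves the smallest possible ratio, up to a constant factor.

### 4.3. Purely linear impact

**Theorem 4.** *Let $\rho=\mathrm{ES}_q$. Let $\delta_q^{\rm lin}$ be the supremum of $1-J_{\rm ad}/J_{\rm st}$ over martingale models with $J_{\rm st}>0$ and $F(S)=S'QS$, where $Q$ is any positive semidefinite matrix. There are universal constants $c_1,c_2>0$ such that, for all sufficiently small $q$,*

$$c_1(\log(1/q))^{-2/3}\le\delta_q^{\rm lin}\le c_2(\log(1/q))^{-2/3}.$$

*Proof.* See Appendix D.

### 4.4. The SSD-constraint

Let $\mathcal N\in\mathcal S$ be a benchmark schedule, such as the naive strategy. Following Fábián et al. (2011), we say that $S$ dominates $\mathcal N$ *with margin* $a$ if

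$$-\mathrm{Cost}(S)-a\succeq_{SSD}-\mathrm{Cost}(\mathcal N).\tag{14}$$

Let $a_{\rm st}$ and $a_{\rm ad}$ be the suprema of the margins of schedules and of strategies. One normal cost dominates another exactly when neither its mean nor its variance is larger. Therefore

$$a_{\rm st}=F(\mathcal N)-\min\{F(S):\ S\in\mathcal S,\ |H'S|\le|H'\mathcal N|\}.\tag{15}$$

**Theorem 5.** *In every martingale or quadratic model, $a_{\rm st}\le a_{\rm ad}\le a_{\rm st}+G$.*

*Proof.* The first inequality is clear. Suppose that (14) holds, and fix $\kappa>0$. The function $g(z)=e^{\kappa z-\kappa^2/2}$ is admissible, with $\mu(g)=I(g)=1$.

Define $\psi$ by $\psi(\bar\Phi(z))=\bar\Phi(z-\kappa)$. Then $\rho_\psi(Z)=\kappa$, and the Hardy–Littlewood rearrangement inequality gives $E[g(Z)X]\le\rho_\psi(X)$. Since $\rho_\psi$ respects SSD, Theorem 1 yields

$$\min_{S\in\mathcal S}\big\{F(S)+\kappa(|H'S|-|H'\mathcal N|)\big\}\le F(\mathcal N)-a+G.$$

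By the minimax theorem, the supremum of the left side over $\kappa>0$ is the minimum in (15). Thus $a\le a_{\rm st}+G$. ∎

**Remark 5.** For $G=0$, Theorem 5 is essentially a consequence of the exponential utility theorem of Schied et al. (2010). The theorem concerns the margin of dominance. It does not determine the least expected cost among adaptive strategies that dominate $\mathcal N$.

## 5. Numerical illustrations

Table 1 lists rounded solutions of (13). It also lists the constant needed in (7) for autoregressive prices. Integrating separately over $z<\beta$ and $z>\beta$ gives $I(g)=1+\kappa\varphi(\beta)/q$.

**Table 1.** Largest saving from adaptivity under expected shortfall in martingale models

| Tail probability $q$ | $\kappa_q$ | $\beta$ | Largest saving $\delta_q$ | $I(g)$ |
|---|---|---|---|---|
| 0.50 | 0.798 | 1.062 | 28.8% | 1.36 |
| 0.25 | 1.271 | 1.555 | 24.0% | 1.61 |
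| 0.10 | 1.755 | 2.042 | 20.6% | 1.87 |
| 0.05 | 2.063 | 2.347 | 18.9% | 2.05 |
| 0.01 | 2.665 | 2.941 | 16.3% | 2.41 |

The table supports two observations.

1. Solving (P1) and minimizing $F$ brackets the value of the control problem. In a martingale model with $q=0.05$, we have $F_0+0.81\Lambda\le J_{\rm ad}\le F_0+\Lambda$. The lower bound applies to every adaptive method, including repeated re-solving.
2. The gains reported by Min et al. (2022) for one asset are already of the same order as the largest gains possible at these levels. More assets, longer horizons and richer convex impact cannot raise them beyond the table.

## 6. Conclusion and future work

For Gaussian martingale noise and convex mean cost, we have found the worst-case value of adaptivity exactly for mixtures of mean and expected shortfall. For the other law-invariant coherent risk measures in (4), we have found it up to universal constants. In quadratic models with autoregressive prices, predictability enters the bounds through the single number $G$.

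The results have three limitations. The extremal models are stylized, so the gain in a given impact model can be much smaller. The correction involving $G$ is not claimed to be sharp. The proofs also rely on Gaussian noise. It remains open to find the exact value of $r(\rho)$ for general $\rho$, and the leading constant in Theorem 4.

## Appendix A

We prove that $r(\rho)\le\mu(g)$ in Theorem 2. Let $W$ be a Brownian motion on $[0,1]$ with its natural filtration. The following lemma lets us construct strategies in continuous time.

**Lemma 2.** *Let $f:\mathbb R\to\mathbb R$ be convex, and let $u$ be a bounded progressively measurable process. There is a sequence of two-asset martingale models, with constraints (1) and (2), having the following properties.*

1. *$F(S)=f(\bar v)$ and $|H'S|\ge|\bar v|$, where $\bar v$ is a linear function of $S$ that takes the value 1 somewhere on $\mathcal S$.*
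2. *There are strategies whose costs converge in $L^2$ to $f(\int_0^1u\,ds)+\int_0^1u\,dW$.*

*Proof.* Let $K\ge1$ bound $|u|$. Take $n=2^k$ and $T=n+1$, and for $t\le n$ put $\xi_t=\sqrt n\,(W_{t/n}-W_{(t-1)/n})$. Both assets have price noise $W_{(t-1)/n}$ in period $t$. The trader buys $2nK$ shares of the first asset and sells $2nK$ shares of the second.

Put $v_t=\sum_{s>t}(S_{1s}+S_{2s})$, $\bar v=n^{-1}\sum_{t=1}^nv_t$ and $F(S)=f(\bar v)$. The noise term in (3) is $n^{-1/2}\sum_{t\le n}v_t\xi_t$, so $|H'S|\ge|\bar v|$.

Any nonanticipative sequence with $|v_t|\le K$ can be implemented. In period $t\le n$, execute the net trade $v_{t-1}-v_t$ in the first asset if it is positive, and in the second otherwise. Complete both orders in period $T$. In particular, $\bar v=1$ is feasible.

Finally, take

$$v_t=E\Big[n\int_{(t-1)/n}^{t/n}u\,ds\ \Big|\ \xi_1,\dots,\xi_{t-1}\Big].$$

These step processes are the projections of $u$ onto increasing subspaces whose union is dense in the square-integrable progressive processes. They therefore converge to $u$ in $L^2(ds\times dP)$. The costs converge by the Itô isometry and because $f$ is Lipschitz on $[-K,K]$. ∎

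We apply the lemma with $f(x)=\kappa(1-x)^+$. Then $F_0=0$ and $J_{\rm st}\ge\kappa$. By (11), $\rho$ is continuous in $L^1$. It thus suffices to find bounded processes $u$ whose continuous-time costs have risk at most $\kappa\mu(g)+o(1)$.

**Step 1: the strategy.** For $s<1$ put $\tau=1-s$ and

$$p(s,x)=P\big(x+\sqrt\tau Z\in(\alpha,\beta)\big),\qquad \nu=\partial_x\log p,\qquad\ell=-\partial_x\nu.$$

Let $\zeta$ be a standard normal variable conditioned on the interval with endpoints $x_-=(\alpha-x)/\sqrt\tau$ and $x_+=(\beta-x)/\sqrt\tau$. Let $k$ be its density. Differentiation and integration by parts give

$$\nu=\frac{E\zeta}{\sqrt\tau},\qquad\tau\ell=1-\mathrm{Var}\,\zeta=(x_+-E\zeta)k(x_+)+(E\zeta-x_-)k(x_-).\tag{A1}$$

The last term is zero if $\alpha=-\infty$. It follows that $0\le\ell\le1/\tau$.

If $x\ge\beta$, then $x_+\le0$ and $k\le k(x_+)$. This forces $x_+-E\zeta\ge1/(2k(x_+))$. The case $x\le\alpha$ is symmetric. Hence

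$$\ell(s,x)\ge\frac1{2(1-s)}\qquad\text{for }x\notin(\alpha,\beta).\tag{A2}$$

Define

$$\tilde W_s=W_s+\kappa(1-s),\qquad Y_s=\exp\Big(-\int_0^s\ell(s',\tilde W_{s'})\,ds'\Big).$$

Fix $t<1$. Set $u_s=\ell(s,\tilde W_s)Y_s$ for $s\le t$, and $u_s=0$ afterwards. This process is bounded, and $\int_0^1u\,ds=1-Y_t\le1$.

The function $p$ solves the backward heat equation, so $\partial_s\nu+\nu\,\partial_x\nu+\frac12\partial_x^2\nu=0$. Itô's formula then gives

$$d\big(Y_s\nu(s,\tilde W_s)\big)=-u_s\,d\tilde W_s\qquad(s\le t).$$

The cost of the strategy is therefore

$$C_t=\kappa Y_t+\int_0^tu\,dW=\kappa+\int_0^tu\,d\tilde W=\kappa+\nu(0,\kappa)+\Gamma_t,\tag{A3}$$

where $\Gamma_t=-Y_t\,\nu(t,\tilde W_t)$.

**Step 2: its risk.** Passing to the limit in (10), as in Lemma 2, gives

$$E\Big[g(W_1)\int_0^1u\,dW\Big]=E\big[g'(W_1)(1-Y_t)\big].$$

Consequently,

$$E[g(W_1)C_t]=\kappa\mu(g)+\kappa E\big[g(W_1)Y_t;\ W_1\notin(\alpha,\beta)\big].$$

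Let $D$ be any density in (11). By (A3), $E[(D-g(W_1))C_t]=E[(D-g(W_1))\Gamma_t]$. Moreover, $D\le g(W_1)$ when $W_1\ge\beta$, and $D\ge g(W_1)$ when $W_1\le\alpha$. It follows that

$$\rho(C_t)\le\kappa\mu(g)+g_+\Big(\kappa E[Y_t;W_1\notin(\alpha,\beta)]+E[\Gamma_t^+;W_1<\beta]+E[\Gamma_t^-;W_1>\alpha]\Big).\tag{A4}$$

**Step 3: the three error terms vanish as $t\to1$.** We claim that

$$\lim_{s\to1}E[Y_s\mid\tilde W_1=x]=0\qquad\text{for every }x\notin(\alpha,\beta).\tag{A5}$$

Under this conditioning, $\tilde W$ is a Brownian bridge. The law of $(\tilde W_{1-\tau}-x)_{\tau\le1/2}$ is equivalent to that of Brownian motion. For Brownian motion, $e^{y/2}W_{e^{-y}}$ is a stationary ergodic process in $y$. Hence the times near zero at which it is positive have infinite measure under $d\tau/\tau$, almost surely, and so do the times at which it is negative. By (A2), $\int_0^1\ell\,ds=\infty$ almost surely under the bridge. This proves (A5). Since $\tilde W_1=W_1$, the first error term tends to zero by dominated convergence.

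For the second term, put $\tau=1-t$ and condition on $\tilde W_t=\beta+y\sqrt\tau$. Then $x_+=-y$, and (A1) gives

$$\Gamma_t^+\le\frac{Y_t}{\sqrt\tau}\,E[-Z\mid Z<-y]=\frac{Y_t\,\varphi(y)}{\sqrt\tau\,\bar\Phi(y)}.$$

Given the path up to time $t$, the probability of $W_1<\beta$ is $\bar\Phi(y-\kappa\sqrt\tau)\le\bar\Phi(y-\kappa)$. The density of $\tilde W_t$ is at most $(2\pi t)^{-1/2}$. Therefore

$$E[\Gamma_t^+;W_1<\beta]\le\frac1{\sqrt{2\pi t}}\int_{\mathbb R}\frac{\varphi(y)\bar\Phi(y-\kappa)}{\bar\Phi(y)}\,E\big[Y_t\mid\tilde W_t=\beta+y\sqrt\tau\big]\,dy.$$

The first factor in the integrand is integrable, and the second is at most one.

Fix $y$ and $s<1$. For $t>s$ we have $Y_t\le Y_s$. The Gaussian transition densities show that

$$E[Y_s\mid\tilde W_t=\beta+y\sqrt\tau]\to E[Y_s\mid\tilde W_1=\beta]\qquad\text{as }t\to1.$$

Letting $s\to1$ and using (A5), we see that the second factor tends to zero. Dominated convergence disposes of the second error term.

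If $\alpha=-\infty$, then $\nu<0$ and the third term is zero. Otherwise the same argument applies with $\tilde W_t=\alpha-y\sqrt\tau$. The conditional probability of $W_1>\alpha$ is then $\bar\Phi(y+\kappa\sqrt\tau)\le\bar\Phi(y-\kappa)$.

Thus (A4) gives $\limsup_{t\to1}\rho(C_t)\le\kappa\mu(g)$, and Theorem 2 is proved. ∎

## Appendix B

For $\lambda=1$, the function (12) is $g(z)=q^{-1}\min\{1,e^{\kappa(z-\beta)}\}$. The condition $Eg(Z)=1$ is the equation in (13), and $1-\mu(g)=\bar\Phi(\beta)/q$. With $d=\beta-\kappa$, we can rewrite (13) as

$$\frac1{\delta_q}=1+\frac{\varphi(\beta)}{\bar\Phi(\beta)}\,\frac{\Phi(d)}{\varphi(d)}.\tag{B1}$$

**Part 1.** Let $q\le1/2$, so that $\kappa\ge\sqrt{2/\pi}$. We first show that $d\ge0$. The left side of the equation in (13) decreases in $\beta$, and at $\beta=\kappa$ it equals $\bar\Phi(\kappa)+\sqrt{\pi/2}\,\varphi(\kappa)$.

A variable with a log-concave density exceeds its mean with probability at least $1/e$ (Lovász and Vempala, 2007). Applied to $Z$ given $Z>z_q$, this gives $\bar\Phi(\kappa)\ge q/e$. By (5),

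$$\frac{\varphi(\kappa)}q=\kappa e^{-(\kappa^2-z_q^2)/2}\ge\kappa\max\{e^{-1},e^{-\kappa^2/2}\}\ge\frac{\sqrt2}e.$$

The last inequality is clear for $\kappa\ge\sqrt2$. On $[\sqrt{2/\pi},\sqrt2]$ it follows by evaluating the unimodal function $\kappa e^{-\kappa^2/2}$ at the endpoints.

Since $(1+\sqrt\pi)/e>1$, we conclude that $d\ge0$. Then (B1) gives $1/\delta_q\ge1+\kappa\sqrt{\pi/2}\ge2$.

**Part 2.** Each term on the left of the equation in (13) is at most $e^{-\kappa^2/2-\kappa d}$, while $q\ge\varphi(\kappa)/\kappa$. Hence $e^{\kappa d}\le2\sqrt{2\pi}\,\kappa$, and $d\to0$ as $q\to0$. By (B1), $1/\delta_q\sim\kappa\sqrt{\pi/2}$. Finally, $\kappa^2\sim2\log(1/q)$.

**Part 3.** As $q\to1$ we have $\kappa\sim(1-q)\sqrt{2L}\to0$. Equation (13) becomes

$$\kappa^{-1}E\big[1-e^{-\kappa(\beta-Z)^+}\big]=(1-q)/\kappa\sim(2L)^{-1/2}.$$

For $\kappa\le1$ the left side is at least $E[1-e^{-(\beta-Z)^+}]$, so $\beta\to-\infty$. The left side is then asymptotic to $E(\beta-Z)^+\sim\Phi(\beta)/|\beta|$. Taking logarithms gives $\beta^2\sim\log L$. Therefore

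$$r(\mathrm{ES}_q)=q^{-1}E[e^{\kappa(Z-\beta)};Z<\beta]\sim\Phi(\beta)\sim\sqrt{(\log L)/(2L)}.\qquad∎$$

## Appendix C

For $\psi\in\Psi$ put $\Delta(u)=\psi(u)-u$. This function is concave and nonnegative, and it vanishes at 0 and 1. We have

$$\rho_\psi(X)=EX+\int_{\mathbb R}\Delta(P(X>x))\,dx,\qquad\rho_\psi(Z_b)=\int_{-b}^b\Delta(\bar\Phi(x))\,dx.\tag{C1}$$

Thus $m$ is positive, continuous and nondecreasing on $(0,\infty)$, with $m\le1$. In particular, $r_*\le1$.

**Lower bounds.** Fix $b>0$, and choose $\psi\in\Psi$ with $\rho_\psi(Z_b)\ge0.95\,\kappa m(b)$. Put $g_0(z)=\psi'(\bar\Phi(z))$. Let $g_1$ be obtained from $g_0$ by replacing it with its Gaussian average on each of $(-\infty,-b)$ and $(b,\infty)$. Then $g_1$ is nondecreasing and $0\le g_1\le1/\bar\Phi(b)$. Since $Z-Z_b$ is a centered nondecreasing function of $Z$,

$$M:=E[Zg_1(Z)]=\int_{[-b,b]}\varphi\,dg_1\ \ge\ E[Z_bg_1(Z)]=\rho_\psi(Z_b)\ \ge\ 0.95\,\kappa m(b).$$

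For $0<c\le1/2$, define

$$g_2(z)=Eg_1\big((z+Z)/\sqrt2\big),\qquad g=1-c+cg_2.$$

Each operation leading from $g_0$ to $g$ is an averaging that preserves the normal law. Hence $g(Z)$ is below $g_0(Z)$ in convex order. The Hardy–Littlewood inequality then gives $E[g(Z)X]\le\rho_\psi(X)\le\rho(X)$ for integrable $X$.

Also $Eg'(Z)=E[Zg(Z)]=cM/\sqrt2$. The density $g_2\varphi$ is a mixture of normal densities of variance $1/2$. Fisher information is convex, so $I(g)\le1+c\le3/2$.

Differentiating $g_2$ in two ways gives

$$g_2'(z)=\int_{[-b,b]}\varphi(\sqrt2y-z)\,dg_1(y)=E\big[Zg_1((z+Z)/\sqrt2)\big].\tag{C2}$$

This leads to two admissible choices of $g$.

(a) The first expression in (C2) gives $0\le g_2'\le Me^{b^2/2}$. Take

$$c=\frac{0.95\,\kappa\min\{m(b),e^{-b^2/2}\}}{2M}\le\frac12.$$

Then $g'\le\kappa/2\le\kappa g$, and $\mu(g)\ge\frac13\min\{m(b),e^{-b^2/2}\}$.

(b) Suppose that $b=\kappa\ge1$. The second expression in (C2) gives

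$$g_2'-\kappa g_2\le E(Z-\kappa)^+/\bar\Phi(\kappa)\le1/\kappa\le\kappa.$$

So $c=1/2$ makes $g$ admissible, and $\mu(g)\ge m(\kappa)/3$.

There are now three cases.

- If $m(\kappa)\le e^{-\kappa^2/2}$, choose $b\ge\kappa$ with $m(b)=e^{-b^2/2}$. Then $r_*\le2m(b)$, and we use (a).
- If $m(\kappa)>e^{-\kappa^2/2}$ and $\kappa\ge1$, then $r_*\le2m(\kappa)$, and we use (b).
- If $m(\kappa)>e^{-\kappa^2/2}$ and $\kappa<1$, then (a) with $b=\kappa$ gives $\mu(g)\ge e^{-1/2}/3>1/6$.

In each case $\mu(g)\ge r_*/6$, so Theorem 1 gives $r\ge r_*/6$. In a quadratic model, we use (7) with $I=3/2$ and the inequality $2\sqrt{\mu IG\Lambda}\le\mu\Lambda/2+2IG$. This gives $J_{\rm ad}-F_0\ge r_*\Lambda/12-5G$.

**Upper bound.** Let one share be bought over $n+1$ periods, subject to (2), at prices

$$P_t=\kappa\Big(1-\frac{t-1}n\Big)+W_{(t-1)/n}.$$

Let $v_t$ be the quantity outstanding after period $t$, and take $\xi_t$ and $\bar v$ as in Lemma 2. The cost is $\kappa(1-\bar v)+n^{-1/2}\sum_tv_t\xi_t$. This is a martingale model with $F_0=0$ and $J_{\rm st}=\kappa$.

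Fix $b\ge\kappa$. Buy the share when the price noise first leaves $[-b,b]$, or in the last period if it never does. Let $\mathcal E$ be the event of leaving, and let $X$ be the noise at the purchase, clipped to $[-b,b]$. Then

$$\mathrm{Cost}\le\kappa1_{\mathcal E}+X+n^{-1/2}\max_{t\le n}|\xi_t|.\tag{C3}$$

We bound the risk of each term. Concavity gives

$$\Delta(u')\le2\Delta(u)\qquad\text{if }u\le1/2\text{ and }u'\le2u,\tag{C4}$$

and the same holds for $\Delta(1-\cdot)$.

The variable $X$ is symmetric. Lévy's maximal inequality gives $P(X\ge x)\le2\bar\Phi(x)$ for $x>0$. By (C1) and (C4), $\rho(X)\le2\kappa m(b)$.

Next, $P(\mathcal E)\le4\bar\Phi(b)$. By (C1) and (C4), $b\,\Delta(\bar\Phi(b))\le2\kappa m(b)$. Since $b\ge\kappa$,

$$\rho_\psi(1_{\mathcal E})\le4\psi(\bar\Phi(b))\le2e^{-b^2/2}+8m(b).$$

Finally, a union bound shows that $\max_t|\xi_t|$ is stochastically smaller than $\sqrt{2\log(2n)}+Z^+$. By (C1), $\rho(Z^+)\le\kappa+1$. Hence the risk of the last term of (C3) tends to zero as $n\to\infty$.

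Subadditivity now gives $r(\rho)\le2e^{-b^2/2}+10\,m(b)$. Taking the infimum over $b\ge\kappa$ proves Theorem 3. ∎

## Appendix D

Write $\kappa=\kappa_q$. Since $\kappa^2\sim2\log(1/q)$, we must show that $\delta_q^{\rm lin}$ is of order $\kappa^{-4/3}$ as $\kappa\to\infty$.

**Upper bound.** Take $(S^*,h)$ and $Z$ from the proof of Theorem 1. Optimality gives $(2QS^*+Hh)'(S-S^*)\ge0$ on $\mathcal S$. Since $(S-\omega S^*)'Q(S-\omega S^*)\ge0$, we obtain for every $\omega\ge0$

$$F(S)+\omega S'Hh\ge\omega\kappa|H'S^*|+(2\omega-\omega^2)F(S^*).$$

Let $g$ be Lipschitz and nondecreasing, with $0\le g\le1/q$ and $Eg(Z)=1$. Put $\omega=g'(Z)/(\kappa g(Z))$ where $g(Z)>0$. Identity (10) still holds, and $J_{\rm st}=F(S^*)+\kappa|H'S^*|$. Hence

$$1-J_{\rm ad}/J_{\rm st}\le\max\{1-E_g\omega,\ E_g(1-\omega)^2\}.\tag{D1}$$

To choose $g$, let $\varepsilon=\kappa^{-1/3}$ and consider the density

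$$k(z)=\frac2\varepsilon\sin^2\frac{\pi(z_q-z)}\varepsilon\qquad\text{on }[z_q-\varepsilon,z_q].$$

Its Fisher information is $4\pi^2/\varepsilon^2$. For large $\kappa$ we have $k\le\kappa\le\varphi/q$ on this interval. The function

$$(\log(k/\varphi))'=z-\frac{2\pi}\varepsilon\cot\frac{\pi(z_q-z)}\varepsilon$$

decreases from $+\infty$ to $-\infty$ there. Let $z_0$ be its zero.

Let $g$ be proportional to $(k/\varphi)(\min\{z,z_0\})$. This function is at least $k/\varphi$, so the normalizing divisor is at least one. Thus $g$ meets the conditions above.

At $z_0$ the cotangent equals $z_0\varepsilon/(2\pi)$. The mass of $g\varphi$ above $z_0$ is therefore at most

$$k(z_0)/z_0\le8\pi^2/(z_0\varepsilon)^3=O(\kappa^{-2}).$$

Below $z_0$ we have $\kappa\omega=Z+k'(Z)/k(Z)$, and above it $\omega=0$. Consequently,

$$\kappa E_g\omega=E_gZ\ge z_q-\varepsilon,\qquad\kappa^2E_g(1-\omega)^2\le2(\kappa-z_q+\varepsilon)^2+\frac{8\pi^2}{\varepsilon^2}+O(1).$$

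By (5), both quantities in (D1) are $O(\kappa^{-4/3})$.

**Lower bound.** Apply Lemma 2 with $f(x)=\frac\kappa2(2-x)^2$. By (1), the constant 2 equals a linear function of $S$ on $\mathcal L$. Hence $F(S)=S'QS$ on $\mathcal L$ for a positive semidefinite $Q$. Moreover,

$$J_{\rm st}\ge\min_x\{f(x)+\kappa x\}=3\kappa/2.$$

Now let $\varepsilon=(4\kappa)^{-1/3}$ and $\sigma_s^2=\varepsilon^2+1-s$. The function

$$j(s,x)=\frac{\varepsilon^4}{2\sigma_s^3}\Big(\frac{x^2}{\sigma_s^2}-1\Big)e^{-x^2/(2\sigma_s^2)}$$

is a multiple of the second derivative of the heat kernel, so it solves the backward heat equation. Since $|3y-y^3|e^{-y^2/2}\le2$, we have $|\partial_xj|\le\varepsilon^4/\sigma_s^4\le1$.

Take $u_s=1+\partial_xj(s,W_s-\kappa s)$ and put $\bar y=\int_0^1(u_s-1)\,ds$. Then $|\bar y|\le\varepsilon^2$. By Itô's formula, the cost is

$$\frac\kappa2+\frac\kappa2\bar y^2+W_1+j(1,W_1-\kappa)-j(0,0).$$

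We have $j(1,0)=-\varepsilon/2$ and $-j(0,0)\le\varepsilon^4/2$. The map $x\mapsto x+j(1,x-\kappa)$ is nondecreasing, and $j(1,\cdot)$ is 1-Lipschitz. The expected shortfall of the cost is therefore at most

$$\frac{3\kappa}2+\frac{(\kappa+1)\varepsilon^4}2-\frac\varepsilon2+E\big[\,|Z-\kappa|\ \big|\ Z>z_q\big].$$

The last term is at most $2(\kappa-z_q)\le2/\kappa$, and $\kappa\varepsilon^4=\varepsilon/4$. So the expected shortfall is at most $3\kappa/2-3\varepsilon/8+O(1/\kappa)$. By Lemma 2,

$$\delta_q^{\rm lin}\ge\frac{\varepsilon}{4\kappa}-O(\kappa^{-2}),$$

which is of order $\kappa^{-4/3}$. This proves Theorem 4. ∎
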